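\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gsim}{\gtrsim}
\newcommand{\sym}[1]{\mathrm{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\da}{{\downarrow}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\safe}{\mathit{safe}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\bf Usable Rules without Nondeterministic Choice\\[1mm]
in Locally Confluent Higher-Order\\[1mm] Pattern Rewrite Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

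\begin{abstract}
Usable rules allow a dependency pair proof to ignore most of a rewrite
system. In return, the theorem of Suzuki, Kusakari and Blanqui and its
later refinements require the ordering to orient the choice rules
$\sym{c}(X,Y)\to X$ and $\sym{c}(X,Y)\to Y$. For higher-order rewrite
systems whose left-hand sides are patterns, we replace this requirement by
a strictly weaker one. When the system is finitely branching and locally
confluent, with arbitrary overlaps, the choice rules can be traded for the
Mal'cev rules $\sym{m}(X,Y,Y)\to X$ and $\sym{m}(Y,Y,X)\to X$, provided that
the rules reachable from the relevant left-hand sides hold in the
equivalence generated by the ordering. If moreover the weak ordering is
symmetric, neither extra rules nor finite branching are needed. We prove
that no other fixed set of extra rules weakens our condition on the
ordering. As an application, termination together with the Mal'cev rules is
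a modular property of finite, locally confluent first-order systems that
share only constructors.
\end{abstract}

\section{Introduction}

Higher-order rewrite systems (HRSs) \cite{N91,MN98} compute with
simply-typed $\lambda$-terms modulo $\beta\eta$. As in \cite{N91}, the
left-hand sides of rules are patterns throughout this paper.

Our running example uses binary numbers, where $\sym{z}$ is zero,
$\sym{b0}(x)$ is $2x$ and $\sym{b1}(x)$ is $2x+1$. The HRS $R_{\sym{odd}}$
has the arithmetic rules
\[\begin{array}{rclcrcl}
\sym{b0}(\sym{z}) &\to& \sym{z} &&
  \sym{dbl}(\sym{z},X) &\to& X\\
\sym{inc}(\sym{z}) &\to& \sym{b1}(\sym{z}) &&
  \sym{dbl}(\sym{b0}(Y),X) &\to& X\\
\sym{inc}(\sym{b0}(X)) &\to& \sym{b1}(X) &&
  \sym{dbl}(\sym{b1}(Y),X) &\to& \sym{b0}(X)\\
\sym{inc}(\sym{b1}(X)) &\to& \sym{b0}(\sym{inc}(X)) &&
  \sym{dbl}(Y,\sym{z}) &\to& \sym{z}\\
\sym{half}(\sym{b0}(X)) &\to& X &&
  \sym{half}(\sym{z}) &\to& \sym{z}\\
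\sym{half}(\sym{b1}(X)) &\to& X
\end{array}\]
and the following rules on lists:
\[\begin{array}{rcl}
\sym{foldl}(\lambda xy.F(x,y),X,\sym{nil}) &\to& X\\
\sym{foldl}(\lambda xy.F(x,y),X,\sym{cons}(Y,L))
  &\to& \sym{foldl}(\lambda xy.F(x,y),F(X,Y),L)\\
\sym{len}(L) &\to& \sym{foldl}(\lambda xy.\sym{inc}(x),\sym{z},L)\\
\sym{odd}(\sym{z},L) &\to& \sym{z}\\
\sym{odd}(\sym{b1}(X),L) &\to& \sym{b1}(X)\\
\sym{odd}(\sym{b0}(X),L)
  &\to& \sym{odd}(\sym{dbl}(\sym{len}(L),X),\sym{cons}(\sym{z},L))
\end{array}\]
The function $\sym{odd}$ computes the odd part of a number. It removes a
digit only in the rounds in which its growing list argument has even length.

The static dependency pair method \cite{KISB09,SKB11}, a higher-order form
of the method of Arts and Giesl \cite{AG00}, reduces termination to the
non-loopingness of certain sets of recursive calls, the static recursion
components. For $R_{\sym{odd}}$, the interesting component is
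\[C_{\sym{odd}}=\{\sym{odd}^\sharp(\sym{b0}(X),L)\to
 \sym{odd}^\sharp(\sym{dbl}(\sym{len}(L),X),\sym{cons}(\sym{z},L))\}.\]
One then looks for a reduction pair $(\gsim,>)$ under which the calls
decrease and the rules do not increase. The usable rules theorem limits the
second requirement to the rules that the component can call, together with
\[C_e=\{\sym{c}(X,Y)\to X,\ \sym{c}(X,Y)\to Y\}.\]
The rules $C_e$ come from the study of modular termination
\cite{T87,G94,O94}. They were brought to first-order dependency pairs in
\cite{U04,GTSF06,HM07}, and to HRSs by Suzuki, Kusakari and Blanqui
\cite{SKB11}. The later higher-order versions for full termination
\cite{KR12,FK19}, including the one that takes an argument filtering into
account \cite{K22}, also rely on them.

Orienting $C_e$ gives any two terms of one basic type a common upper bound.
The ordering then cannot keep even and odd lengths apart. In fact
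$C_{\sym{odd}}$ loops as soon as $C_e$ is added to the system, so these
theorems fail on it whatever the reduction pair.

Two ways of avoiding $C_e$ are known for first-order rules. One requires the
pairs and usable rules to be non-duplicating \cite{HM07}. The other passes
to innermost rewriting, and requires local confluence together with the
absence of overlaps below the roots of the pairs \cite{G95,GTS05}. Fuhs and
Kop \cite{FK11} use the second idea for the first-order part of a
higher-order system, when that part is an overlay system and normal forms
are unique. Our example meets neither condition: $C_{\sym{odd}}$ duplicates
$L$, and its left-hand side overlaps with $\sym{b0}(\sym{z})\to\sym{z}$.

Let $\approx$ be the equivalence generated by $\gsim$. Our main result
(Theorem~\ref{th:main}) says that, for finitely branching systems, the
hypothesis $C_e\subseteq{\gsim}$ can be replaced by three of its
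consequences:
\begin{itemize}
\item terms with a common lower bound have a common upper bound;
\item the \emph{observable} rules, which are computed from the left-hand
sides of the pairs and usable rules, hold up to $\approx$;
\item the normal forms of each terminating term agree up to $\approx$.
\end{itemize}
The third condition holds in every locally confluent system. The first holds
whenever $\gsim$ orients Mal'cev's identities \cite{M54}, read as rules:
\[M=\{\sym{m}(X,Y,Y)\to X,\ \sym{m}(Y,Y,X)\to X\}.\]
These rules are confluent and have a model on every non-empty set, whereas
$C_e$ has only trivial models. In rewriting they are known from Drosten's
counterexample to the modularity of completeness \cite{D89}. We show that
they account for all such counterexamples among finite systems
(Corollary~\ref{co:modular}), as $C_e$ does for counterexamples to the
modularity of termination. To our knowledge this is new also for first-order
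systems.

Sections 2 and 3 fix the notation and recall the static dependency pair
method. Section 4 studies the conditions on reduction pairs that take the
place of $C_e$. The usable rules theorem is stated and proved in Section 5.
Section 6 shows that it is optimal and derives the modularity result, and
Section 7 concludes.

\section{Preliminaries}

Our notation is mostly that of \cite{MN98,SKB11}.

Simple types are built from a set $\B$ of basic types. We fix a signature
$\Sigma$ and infinitely many variables of each type. For every $\alpha\in\B$,
the signature contains symbols $\bot_\alpha$, $\sym{c}_\alpha$ and
$\sym{m}_\alpha$ with result type $\alpha$ and with zero, two and three
arguments of type $\alpha$. We write $C_e^\alpha$ and $M^\alpha$ for the rules
of the introduction at type $\alpha$, and $C_e$ and $M$ for the unions over
all $\alpha\in\B$.

A \emph{preterm} is a simply-typed $\lambda$-term, and $t\da$ is its
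$\eta$-long $\beta$-normal form. A \emph{term} is such a normal form. It has
the shape $\lambda\ol{x_m}.a(\ol{t_n})$, where the \emph{top} $a$ is a symbol
or a variable. Terms are identified up to $\alpha$-equivalence $\equiv$, and
$\T_\alpha$ is the set of terms of type $\alpha$. The proper subterm relation
is $\rhd$; in particular $\lambda x.t\rhd t$. Contexts may bind variables.
For a substitution $\theta$, we write $t\theta$ for the \emph{normalized}
instance of $t$. A \emph{renaming} is a type-preserving permutation of the
variables with finite support.

A term is a \emph{pattern} if the arguments of each occurrence of a free
variable are ($\eta$-long forms of) distinct bound variables. A \emph{rule}
$l\to r$ consists of two terms of the same basic type, called the type of the
rule, such that $l$ is a pattern with top in $\Sigma$ and
$FV(r)\subseteq FV(l)$. An \emph{HRS} $R$ is a set of rules, and $\to_R$
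replaces a subterm $l\theta$ by $r\theta$. The tops of left-hand sides form
the set $\D_R$ of \emph{defined symbols}. From now on, ``normal'' means
irreducible by $\to_R$. An HRS is \emph{finitely branching} if each term has
finitely many one-step reducts, as is the case when $R$ is finite. It is
\emph{first-order} if its rules contain no abstraction and only variables of
basic type.

We use the following standard facts \cite{N91,MN98}. Rewriting creates no
free variables, and $\to_R^*$ is closed under contexts and substitutions. An
HRS is locally confluent iff its critical pairs are joinable. Subterms of
terminating terms are terminating, and ${\to_R}\cup{\rhd}$ is well-founded on
terminating terms. Finally, if $\ol{x_n}$ are distinct variables that are
neither in $\dom(\theta)$ nor free in $X\theta$, and $X(\ol{x_n})$ has basic
type, then
\begin{equation}\label{eq:body}
X\theta\equiv\lambda\ol{x_n}.w
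\quad\mbox{where}\quad w\equiv X(\ol{x_n})\theta .
\end{equation}
We call $w$ a \emph{body} of $X\theta$. Thus, for a rule $l\to r$ and
$X\in FV(l)$, a body of $X\theta$ is a proper subterm of $l\theta$.

\section{Static Dependency Pair Method}

This section collects what we need from \cite{KISB09,SKB11}.

A term of basic type is \emph{strongly computable} if it is terminating. A
term $t$ of functional type is strongly computable if $(t\,u)\da$ is so for
all strongly computable $u$. Strongly computable terms are terminating.

To each left-hand side $l$, the paper \cite{SKB11} assigns a set $\safe(l)$ of
\emph{safe subterms}. An HRS is \emph{plain function-passing} (PFP) if, for
each rule $l\to r$ and each subterm $Z(\ol{r_n})$ of $r$ with $Z\in FV(r)$,
some $Z(\ol{r_k})\da$ with $k\le n$ is in $\safe(l)$. We only need to know
that $\safe(l)$ contains the arguments of $l$, and all proper subterms of $l$
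if the rule is first-order. Hence first-order systems are PFP, and so are all
our examples.

\begin{definition}[Static dependency pairs and chains \cite{KISB09,SKB11}]
For $f\in\D_R$, let $f^\sharp$ be a symbol with the same argument types that
does not occur in $R$. If $f(\ol{l_m})\to r$ is a rule, $g(\ol{r_n})$ is a
subterm of $r$ with $g\in\D_R$, and no $g(\ol{r_k})\da$ with $k\le n$ is safe,
then $f^\sharp(\ol{l_m})\to g^\sharp(\ol{r_n})$ is a \emph{static dependency
pair}. These pairs form the set $SDP(R)$.

A sequence $u_0\to v_0,\ u_1\to v_1,\ldots$ of such pairs is a \emph{chain} if
there are substitutions $\theta_i$ such that
$v_i\theta_i\to_R^*u_{i+1}\theta_{i+1}$ and the arguments of $u_i\theta_i$ and
$v_i\theta_i$ are strongly computable. The chains of length two define a graph
on $SDP(R)$. A \emph{static recursion component} is the node set of a strongly
connected subgraph. It is \emph{non-looping} if no infinite chain consists of
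its pairs and uses each of them infinitely often.
\end{definition}

Marked symbols have no rules, so all the terms $u_i\theta_i$ and $v_i\theta_i$
of a chain are terminating. The result type of marked symbols is immaterial;
in examples it is a separate basic type.

\begin{proposition}[\cite{KISB09,SKB11}]\label{pr:sdp}
A PFP-HRS without infinite chains is terminating. In particular, a finite
PFP-HRS is terminating if all its static recursion components are non-looping.
\end{proposition}

\begin{definition}[Reduction pair]
A \emph{reduction pair} $(\gsim,>)$ consists of a relation $\gsim$ closed under
contexts and substitutions and a well-founded relation $>$ closed under
substitutions, such that ${\gsim}\cdot{>}\subseteq{>}$ or
${>}\cdot{\gsim}\subseteq{>}$.
\end{definition}

Our examples use reduction pairs given by monotone functionals \cite{P96}. An
\emph{algebra} interprets each basic type by a non-empty partial order, each
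functional type by the monotone maps ordered pointwise, and each symbol by an
element of the appropriate set. The type of marked terms is interpreted by
$(\mathbb N,\ge)$. Put $s\gsim t$ if $[s]\ge[t]$ under all valuations, and
$s>t$ if $s,t$ have the type of marked terms and $[s]>[t]$ under all
valuations. This is a reduction pair. Symbols whose interpretation we do not
mention are interpreted by constant maps.

\begin{example}\label{ex:components}
The components of $R_{\sym{odd}}$ are $C_{\sym{odd}}$ and the two singletons
\[\begin{array}{l}
\{\sym{inc}^\sharp(\sym{b1}(X))\to\sym{inc}^\sharp(X)\},\\
\{\sym{foldl}^\sharp(\lambda xy.F(x,y),X,\sym{cons}(Y,L))\to
  \sym{foldl}^\sharp(\lambda xy.F(x,y),F(X,Y),L)\}.
\end{array}\]
The system is locally confluent. The overlaps of $\sym{b0}(\sym{z})$ with the
rules for $\sym{inc}$, $\sym{dbl}$, $\sym{half}$ and $\sym{odd}$ are joinable
at $\sym{b1}(\sym{z})$, $X$, $\sym{z}$ and $\sym{z}$ respectively. The three
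root overlaps of $\sym{dbl}(Y,\sym{z})$ are joinable at $\sym{z}$.
\end{example}

\section{Upward Confluence and Coherence}

We now isolate the properties of a reduction pair that replace
$C_e\subseteq{\gsim}$, and give ways of establishing them.

Given $(\gsim,>)$, let $\succeq$ be the reflexive-transitive closure of the
restriction of $\gsim$ to pairs of terms of equal type. Let $\approx$ be the
equivalence generated by $\succeq$. Both relations are closed under contexts
and substitutions.

\begin{definition}
The relation $\succeq$ is \emph{upward confluent} at $\alpha\in\B$ if, for all
$s,t,u\in\T_\alpha$ with $s\succeq u$ and $t\succeq u$, there is $w$ with
$w\succeq s$ and $w\succeq t$. An HRS $R$ is \emph{coherent} with $\gsim$ if
$s\approx s'$ whenever $s$ and $s'$ are normal forms of the same terminating
term.
\end{definition}

\begin{lemma}\label{lm:malcev}
If $M^\alpha\subseteq{\gsim}$ or $C_e^\alpha\subseteq{\gsim}$, then $\succeq$
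is upward confluent at $\alpha$. In the second case, $\approx$ relates all
terms of type $\alpha$.
\end{lemma}

\begin{proof}
In the first case, $s\succeq u$ and $t\succeq u$ give
\[\sym{m}(s,u,t)\succeq\sym{m}(s,u,u)\succeq s
\quad\mbox{and}\quad
\sym{m}(s,u,t)\succeq\sym{m}(u,u,t)\succeq t.\]
In the second case, $\sym{c}(s,t)$ is an upper bound of arbitrary $s$ and $t$.
\end{proof}

An algebra that orients $C_e$ has connected carriers. The rules $M$ impose no
such restriction.

\begin{proposition}\label{pr:algebra}
Consider an algebra in which the carrier of each basic type is a disjoint union
of join-semilattices, called blocks, with elements of different blocks
incomparable. Then the symbols $\sym{m}_\alpha$ can be interpreted so that
$M\subseteq{\gsim}$. With this interpretation, terms $s,t$ of the same basic
type satisfy $s\approx t$ iff $[s]$ and $[t]$ lie in the same block under every
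valuation.
\end{proposition}

\begin{proof}
Write $x\sim y$ if $x$ and $y$ lie in the same block, and put
\[\sym{m}(x,y,z)=\begin{cases}
x\vee z & \mbox{if $x\sim z$},\\
x & \mbox{if $x\not\sim z$ and $y\sim z$},\\
z & \mbox{otherwise.}\end{cases}\]
Increasing an argument does not change which case applies, so this map is
monotone. It satisfies $\sym{m}(x,y,y)\ge x$ and $\sym{m}(y,y,x)\ge x$. If $[s]$
and $[t]$ always share a block, then $\sym{m}(s,s,t)$ is an upper bound of $s$
and $t$. The converse holds because $\gsim$ preserves blocks.
\end{proof}

A typical carrier is $A\times\mathbb N$, where $(a,n)\ge(a',n')$ iff $a=a'$ and
$n\ge n'$. As in semantic labelling \cite{Z95}, the first coordinate is an exact
value, on which operations may depend in any way. The second coordinate is an
ordinary monotone measure.

The next proposition gives three sufficient conditions for coherence. The last
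one allows nondeterminism at some types only. A pattern is \emph{fully extended}
if each free variable is applied to all the bound variables in whose scope it
occurs.

\begin{proposition}\label{pr:coherent}
An HRS $R$ is coherent with $\gsim$ in each of the following cases.
\begin{enumerate}
\item $R$ is locally confluent.
\item $R\subseteq{\approx}$, which holds in particular if $C_e\subseteq{\gsim}$.
\item There is $\B'\subseteq\B$ such that $C_e^\alpha\subseteq{\gsim}$ for all
$\alpha\in\B'$, and the set $R'$ of rules with type outside $\B'$ has these
properties: $R'$ is locally confluent; its left-hand sides are linear and fully
extended; and in them, every subterm with type in $\B'$ is equal to or contained
in a subterm $X(\ol{x_n})$ with $X$ free.
\end{enumerate}
\end{proposition}

\begin{proof}
Case 1 is Newman's lemma, applied to the reducts of a terminating term. In
case 2, every rewrite step is contained in $\approx$.

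For case 3, define an erasure $E$ on preterms. If the type of $t$ ends in some
$\alpha\in\B'$, then $E(t)$ is the term $\lambda\ol{x_n}.\bot_\alpha$ of that
type. On other preterms, $E$ commutes with abstraction and application and fixes
symbols and variables. Induction on $t$ gives
$E(t[x:=s])\equiv E(t)[x:=E(s)]$, so $E$ preserves $\beta$-equality. It also maps
terms to terms. Instances of terms are normalized by $\beta$-steps alone, and
hence $E(r\theta)$ depends only on $r$ and on the terms $E(X\theta)$ for
$X\in FV(r)$.

Call a step \emph{outer} if neither its redex nor a subterm containing the redex
has type in $\B'$. Outer steps use rules of $R'$, and the other steps do not
change the erasure. Suppose that $E(s)\equiv E(s')$ and that $s\to_R t$ is an
outer step with redex $l\theta$ at position $p$. The symbols above $p$ survive
erasure. By assumption, so do those of $l$ outside its subterms $X(\ol{x_n})$.
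Therefore $s'$ has the same symbols at these positions. Since $l$ is linear and
fully extended, the subterm of $s'$ at $p$ is an instance $l\theta'$, and
$E(X\theta)\equiv E(X\theta')$ for all $X\in FV(l)$. So there is an outer step
$s'\to_R t'$ with $E(t)\equiv E(t')$.

Write $E(s)\Rightarrow E(t)$ for each outer step $s\to_R t$. We have shown that
every $\Rightarrow$-step from $E(s)$ comes from an outer step of $s$ itself. Thus
$E$ maps terminating terms to $\Rightarrow$-terminating terms, and normal forms to
$\Rightarrow$-normal forms. Also, $\Rightarrow$ is locally confluent: lift a peak
to one term, join it in $R'$, and erase. By Newman's lemma, all normal forms of a
terminating term have the same erasure. Finally, $s\approx E(s)$ for every term
$s$ by Lemma~\ref{lm:malcev}.
\end{proof}

For instance, the heap system of \cite{SKB11} is not confluent, because of its
rules for merging heaps. Its rules of list type have the properties in case 3 for
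$\B'=\{\sym{nat},\sym{heap}\}$, so coherence does not require the choice rules on
lists.

\section{Usable Rules}

We first check that the running example is out of reach of the choice rules.

\begin{example}\label{ex:loop}
Let $L_0\equiv\sym{c}(\sym{nil},\sym{cons}(\sym{z},\sym{nil}))$ and
$L_{n+1}\equiv\sym{cons}(\sym{z},L_n)$. In $R_{\sym{odd}}\cup C_e$, the term $L_n$
reduces to lists of lengths $n$ and $n+1$. One of these numbers is odd, so
$\sym{len}(L_n)$ has a reduct with top $\sym{b1}$. The pair in $C_{\sym{odd}}$ takes
$\sym{odd}^\sharp(\sym{b0}(\sym{z}),L_n)$ to
\[\sym{odd}^\sharp(\sym{dbl}(\sym{len}(L_n),\sym{z}),L_{n+1})
\ \to^*\ \sym{odd}^\sharp(\sym{b0}(\sym{z}),L_{n+1}).\]
All arguments here are terminating, so $C_{\sym{odd}}$ loops in
$R_{\sym{odd}}\cup C_e$. A criterion that orients $C_e$ and otherwise looks only at
the pairs and their usable rules cannot distinguish this system from
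$R_{\sym{odd}}$. It therefore fails on $C_{\sym{odd}}$ for every reduction pair and
every argument filtering.
\end{example}

Following \cite{GTSF06,K22}, we compute usable rules relative to the arguments that
the ordering takes into account.

\begin{definition}[Filtering]
A \emph{filtering} $\pi$ assigns to each symbol $f$ a set $\pi(f)$ of argument
positions. For a variable $a$, the set $\pi(a)$ consists of all its argument
positions. An occurrence of a subterm is \emph{regarded} if the path to it enters
subterms $a(\ol{t_n})$ only through positions in $\pi(a)$. The relation $\gsim$
\emph{respects} $\pi$ if $f(\ldots,s,\ldots)\succeq f(\ldots,t,\ldots)$ whenever
the two terms differ only in one argument, whose position is not in $\pi(f)$.
\end{definition}

Every $\gsim$ respects the \emph{full} filtering, which keeps all positions. The
orderings $\gsim_\pi$ of \cite{SKB11} respect the filtering that keeps the positions
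retained by $\pi$.

We also let a call record closed arguments, such as the first argument of
$\sym{foldl}$ in the rule for $\sym{len}$. This is a simple form of program
specialization.

\begin{definition}[Calls]
A \emph{call} is a pair $(f,\kappa)$, where $f\in\D_R$ and $\kappa$ maps some
argument positions of $f$ to closed normal terms of the corresponding types. If
$\kappa$ is empty, the call is \emph{plain} and is written $f$. Let $H$ be a set of
calls.
\begin{itemize}
\item $\T[H]$ is the set of terms $a(\ol{t_n})$ of basic type such that either
$a\notin\D_R$, or some $(a,\kappa)\in H$ has $t_i\equiv\kappa(i)$ for all
$i\in\dom(\kappa)$.
\item $R_H$ is the set of rules $f(\ol{l_n})\sigma\to r\sigma$ such that
$f(\ol{l_n})\to r\in R$, $(f,\kappa)\in H$, $l_i\sigma\equiv\kappa(i)$ for all
$i\in\dom(\kappa)$, and $\sigma$ changes only variables of these $l_i$.
\item A term $t$ is \emph{$H$-covered} (with respect to $\pi$) if all its regarded
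subterms of basic type are in $\T[H]$, and in each regarded subterm $X(\ol{t_n})$
with $X\in FV(t)$ the arguments are distinct bound variables.
\end{itemize}
\end{definition}

The substitutions $\sigma$ above replace variables by closed terms, so the left-hand
sides of $R_H$ are again patterns.

\begin{definition}[Usable and observable rules]\label{def:closed}
Let $C\subseteq SDP(R)$ and let $H\subseteq K$ be sets of calls. The pair $(H,K)$ is
\emph{closed} for $C$ and $\pi$ if
\begin{itemize}
\item[(C1)] the right-hand sides of $C\cup R_H$ are $H$-covered;
\item[(C2)] the left-hand sides of $C\cup R_H$ are $K$-covered;
\item[(C3)] the right-hand sides of $R_K$ are $K$-covered, or $\D_R\subseteq K$.
\end{itemize}
We then call the rules of $R_H$ \emph{usable} and those of $R_K$ \emph{observable}.
\end{definition}

With plain calls, the least solution $H$ of (C1) gives the familiar usable rules.
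When there is no such solution, the earlier theorems fall back on orienting all of
$R$. Given a solution $H$, one can always take $K=H\cup\D_R$, and one can take $K=H$
if the left-hand sides in (C2) are already $H$-covered.

\begin{remark}\label{rm:printed}
Condition (C1) restricts applied variables in the right-hand sides of both the pairs
and the usable rules, as do \cite{KR12,FK19}. The definition printed in \cite{SKB11}
tests only the pairs, although the proof there uses both restrictions. Both are
needed. Consider
\[\begin{array}{c}
\sym{ap}(\lambda x.F(x),X)\to F(X),\qquad
\sym{g}(\sym{a})\to\sym{h}(\lambda x.\sym{g}(x)),\\
\sym{f}(\lambda x.F(x),\sym{h}(\lambda x.F(x)))\to
\sym{f}(\lambda x.F(x),\sym{ap}(\lambda x.F(x),\sym{a})).
\end{array}\]
The component for $\sym{f}$ loops when $F$ is the strongly computable term
$\lambda x.\sym{g}(x)$. Yet its pair is strictly oriented, and the rule for
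$\sym{ap}$ and $C_e$ are weakly oriented, by the algebra on $\mathbb N$ with
$\sym{a}=0$, $\sym{h}(F)=F(0)+1$, $\sym{ap}(F,x)=F(x)$, $\sym{f}^\sharp(F,x)=x$ and
$\sym{c}=\max$. We always read \cite{SKB11} with both restrictions.
\end{remark}

Here is the main theorem.

\begin{theorem}\label{th:main}
Let $R$ be an HRS, $C\subseteq SDP(R)$, and $(H,K)$ closed for $C$ and a filtering
$\pi$. Let $(\gsim,>)$ be a reduction pair such that $\gsim$ respects $\pi$. Assume
that
\begin{enumerate}
\item $R_H\subseteq{\gsim}$, $R_K\subseteq{\approx}$ and
$C\subseteq{\gsim}\cup{>}$;
\item $R$ is coherent with $\gsim$;
\item for each type $\alpha$ of a rule of $R$, either $\succeq$ is symmetric on
$\T_\alpha$, or $R$ is finitely branching and $\succeq$ is upward confluent at
$\alpha$.
\end{enumerate}
Then every chain of pairs from $C$ uses pairs from $C\cap{>}$ only finitely often.
In particular, if $C$ is a static recursion component and $C\cap{>}\neq\emptyset$,
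then $C$ is non-looping.
\end{theorem}

We give its three principal instances and finish the example before turning to the
proof.

\begin{corollary}\label{co:main}
Let $C$ be a static recursion component of $R$, and let $H$ satisfy {\rm(C1)} for a
filtering $\pi$. Let $(\gsim,>)$ be a reduction pair such that $\gsim$ respects
$\pi$, $R_H\subseteq{\gsim}$, $C\subseteq{\gsim}\cup{>}$ and
$C\cap{>}\neq\emptyset$. Then $C$ is non-looping in each of the following cases,
where $K$ is any set such that $(H,K)$ is closed.
\begin{itemize}
\item[(a)] $R$ is finitely branching and $C_e\subseteq{\gsim}$.
\item[(b)] $R$ is finitely branching and locally confluent, $M\subseteq{\gsim}$, and
$R_K\subseteq{\approx}$.
\item[(c)] $R$ is locally confluent, $\succeq$ is symmetric at the types of the rules
of $R$, and $R_K\subseteq{\approx}$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with Lemma~\ref{lm:malcev} and
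Proposition~\ref{pr:coherent}. In (a), take $K=H\cup\D_R$; the relation $\approx$ is
total at each basic type, so it contains $R_K$.
\end{proof}

For plain calls and the full filtering, case (a) is the usable rules theorem of
\cite{SKB11} for pattern left-hand sides. For plain calls and any filtering, it is the
HRS form of the refinement in \cite{K22}. The next example shows that
Theorem~\ref{th:main} is strictly stronger than both.

\begin{example}\label{ex:solved}
For $C_{\sym{odd}}$, take the full filtering and
\[H=K=\{\sym{b0},\ \sym{inc},\ \sym{dbl},\ \sym{len},\
(\sym{foldl},1\mapsto\lambda xy.\sym{inc}(x))\}.\]
The recursive rule for $\sym{foldl}$ in $R_H$ has the right-hand side
$\sym{foldl}(\lambda xy.\sym{inc}(x),\sym{inc}(X),L)$, and $(H,K)$ is closed.

Interpret numbers in $\{0,1\}\times\mathbb N$, with $(p,n)\ge(p',n')$ iff $p=p'$ and
$n\ge n'$. Interpret lists in $\mathbb N$ ordered by equality. Put
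\[\begin{array}{ll}
\sym{z}=(0,0) & \sym{nil}=0,\quad \sym{cons}(x,l)=l+1\\
\sym{b0}(p,n)=(0,n+1) & \sym{len}(l)=(l\bmod 2,\ l)\\
\sym{b1}(p,n)=(1,n+1) & \sym{foldl}(F,(p,n),l)=((p+l)\bmod 2,\ n+l)\\
\sym{inc}(p,n)=(1-p,n+1)\quad &
\sym{dbl}((0,k),x)=x,\quad \sym{dbl}((1,k),x)=\sym{b0}(x)
\end{array}\]
and $\sym{odd}^\sharp((p,n),l)=2n+(l\bmod 2)$. These maps are monotone and satisfy
$R_H\subseteq{\gsim}$. Proposition~\ref{pr:algebra} gives $M\subseteq{\gsim}$. For
$X=(p,n)$ and $L=l$, the two sides of the pair have the values $2n+2$ and $2n+1$ if
$l$ is even, and $2n+3$ and $2n+2$ if $l$ is odd. So $C_{\sym{odd}}$ is non-looping by
Corollary~\ref{co:main}(b).

The other components in Example~\ref{ex:components} are handled with
$H=K=\emptyset$, $\pi(\sym{foldl}^\sharp)=\{3\}$, $\sym{foldl}^\sharp(F,x,l)=l$ and
$\sym{inc}^\sharp(p,n)=n$. Hence $R_{\sym{odd}}$ terminates.

No interpretation of $\sym{half}$ in this algebra orients
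$\sym{half}(\sym{b0}(X))\to X$, since $(0,0)$ and $(1,0)$ have no upper bound. The
proof thus depends on ignoring rules. Nor could case (c) replace case (b) for this
$H$. Symmetry would give
$\sym{dbl}(\sym{len}(L),\sym{z})\succeq\sym{z}\succeq\sym{b0}(\sym{z})$, and the
instances of the pair with $X=\sym{z}$ would contradict the well-foundedness of $>$.
\end{example}

For the rest of this section we assume the hypotheses of Theorem~\ref{th:main}.

As in \cite{G94,U04,GTSF06,HM07,SKB11}, we replace a term with an unusable top by an
upper bound of the translations of its reducts. Those proofs obtain the bound by
listing the translations with $\sym{c}$. We shall instead keep all translations within
one $\approx$-class, where a bound exists by the following lemma.

\begin{lemma}\label{lm:bound}
Let $\alpha$ be the type of a rule, and let $S\subseteq\T_\alpha$ be a non-empty subset
of one $\approx$-class. Suppose that $S$ is finite or that $\succeq$ is symmetric on
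$\T_\alpha$. Then there is a term $w$ with $w\succeq s$ for all $s\in S$ and
$FV(w)\subseteq\bigcup_{s\in S}FV(s)$.
\end{lemma}

\begin{proof}
If $\succeq$ is symmetric on $\T_\alpha$, any element of $S$ will do. Otherwise $S$ is
finite and $\succeq$ is upward confluent at $\alpha$. Write $s\uparrow t$ if
$s,t\in\T_\alpha$ have a common upper bound. This relation is symmetric and contains
$\succeq$ on $\T_\alpha$. It is also transitive: if $w_1\succeq s,t$ and
$w_2\succeq t,u$, then $w_1$ and $w_2$ have the common lower bound $t$, so they have a
common upper bound. Hence $\uparrow$ coincides with $\approx$ on $\T_\alpha$. An upper
bound of elements of a class belongs to that class, so induction on $|S|$ gives an
upper bound $w$ of $S$. Substituting closed terms $\lambda\ol{x_n}.\bot$ for the
variables of $w$ that are not free in $S$ keeps it an upper bound.
\end{proof}

\begin{lemma}\label{lm:calls}
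For every set $G$ of calls:
\begin{enumerate}
\item $\T[G]$ is closed under renamings and under rewriting in arguments;
\item if $a(\ol{t_n})\in\T[G]$ and $a\notin\dom(\theta)$, then
$a(\ol{t_n})\theta\in\T[G]$;
\item a root step of $R$ from a term in $\T[G]$ is a root step of $R_G$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims hold because the terms $\kappa(i)$ are closed and normal. For the
third, let $l\to r\in R$ with $l\equiv f(\ol{l_n})$, and let $(f,\kappa)$ witness
$l\theta\in\T[G]$. Let $\sigma$ be the restriction of $\theta$ to the variables of the
$l_i$ with $i\in\dom(\kappa)$. Then $l\sigma\to r\sigma\in R_G$. Since $\sigma$ maps
these variables to closed terms, $(l\sigma)\theta\equiv l\theta$ and
$(r\sigma)\theta\equiv r\theta$.
\end{proof}

For a terminating term $t$, let $N(t)$ be the $\approx$-class that contains the normal
forms of $t$. It is well defined by coherence. If $t\to_R t'$, then $N(t')=N(t)$, and
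if $s\in N(t)$, then $\lambda x.s\in N(\lambda x.t)$. The term $t$ itself need not
belong to $N(t)$, because $\approx$ need not contain the rules outside $R_K$. The next
lemma shows that $N$ is nevertheless compositional at observable calls.

\begin{lemma}\label{lm:class}
Let $t\equiv a(\ol{t_n})$ be terminating, and suppose that $t\in\T[K]$ or that $t$ is
normal. If $s_i\in N(t_i)$ for all $i$, then $a(\ol{s_n})\in N(t)$.
\end{lemma}

\begin{proof}
Let $t^0$ be obtained from $t$ by normalizing its arguments. Then
$a(\ol{s_n})\approx t^0$ and $N(t^0)=N(t)$. It remains to show that $t^0$ is
$\approx$-related to one of its normal forms. This is clear if $t$ is normal. It is
also clear if $\D_R\subseteq K$, for then $R\subseteq R_K\subseteq{\approx}$. By (C3),
we may therefore assume that $t\in\T[K]$ and that the right-hand sides of $R_K$ are
$K$-covered.

Call a term \emph{good} if each of its regarded subterms of basic type is normal or
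belongs to $\T[K]$. The term $t^0$ is good by Lemma~\ref{lm:calls}(1). We claim that if
$w$ is good and $w\to_R w'$ contracts a redex whose proper subterms are normal, then
$w'$ is good and $w\approx w'$. Since $t^0$ is terminating, iterating the claim proves
the lemma.

Let $p$ be the position of the redex. The subterms parallel to $p$ are unchanged. A
regarded subterm of basic type strictly above $p$ is reducible in $w$, so it is in
$\T[K]$, and it stays there by Lemma~\ref{lm:calls}(1). There are two cases.
\begin{itemize}
\item The position $p$ is not regarded. Then no position below $p$ is regarded, so $w'$
is good. Also $w\approx w'$, because $\gsim$ respects $\pi$.
\item The position $p$ is regarded. Then the redex is in $\T[K]$. By
Lemma~\ref{lm:calls}(3), the step replaces $l\theta$ by $r\theta$ for some
$l\to r\in R_K$, and so $w\approx w'$. For $X\in FV(l)$, the bodies of $X\theta$ are
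normal by the choice of the redex. As $r$ is $K$-covered, (\ref{eq:body}) shows that a
regarded subterm of $r\theta$ of basic type is of one of two kinds. It may lie within
such a body, and then it is normal. Or it is $q\theta$ for a regarded subterm $q$ of
$r$ whose top is not a free variable of $r$, and then it is in $\T[K]$ by
Lemma~\ref{lm:calls}(2). So $w'$ is good.\qedhere
\end{itemize}
\end{proof}

We can now construct the translation. It has to commute with renamings, since it
passes under binders.

\begin{lemma}\label{lm:I}
There is a type-preserving map $I$ from terminating terms to terms such that
\begin{enumerate}
\item $I(\lambda x.t)\equiv\lambda x.I(t)$;
\item $I(a(\ol{t_n}))\equiv a(\ol{I(t_n)})$ if $a(\ol{t_n})\in\T[H]$;
\item $I(a(\ol{t_n}))\succeq a(\ol{I(t_n)})$ if $a(\ol{t_n})\in\T[K]$;
\item $I(t)\succeq I(t')$ if $t$ has basic type, $t\notin\T[H]$ and $t\to_R t'$.
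\end{enumerate}
\end{lemma}

\begin{proof}
We define $I(t)$ by recursion on the ordinal rank of $t$ in ${\to_R}\cup{\rhd}$. This
rank is invariant under renamings. Along with the definition we prove, for all
renamings $\rho$,
\begin{equation}\label{eq:inv}
FV(I(t))\subseteq FV(t),\qquad I(t\rho)\equiv I(t)\rho,\qquad I(t)\in N(t).
\end{equation}
\begin{itemize}
\item For an abstraction, take property 1 as the definition. By the first two
invariants for the body, the result does not depend on the name of the bound variable.
All three invariants are inherited from the body.
\item For $t\in\T[H]$, take property 2 as the definition. The first two invariants are
inherited from the arguments. The third follows from Lemma~\ref{lm:class}, since
$\T[H]\subseteq\T[K]$.
\item For $t\equiv f(\ol{t_n})\notin\T[H]$, the symbol $f$ is defined, so the type of
$t$ is the type of a rule. Let $S(t)$ consist of the terms $I(t')$ with $t\to_R t'$,
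together with $f(\ol{I(t_n)})$ if $t\in\T[K]$ or $t$ is normal. This set is non-empty,
and it is finite if $R$ is finitely branching. By the induction hypothesis, its free
variables lie in $FV(t)$, and $S(t\rho)=S(t)\rho$. Moreover $S(t)\subseteq N(t)$: we
have $I(t')\in N(t')=N(t)$, and Lemma~\ref{lm:class} covers the additional element.

Choose one term $t^\circ$ in each orbit of such terms under renamings. By hypothesis 3
of the theorem and Lemma~\ref{lm:bound}, $S(t^\circ)$ has an upper bound $w$ with
$FV(w)\subseteq FV(t^\circ)$. Put $I(t^\circ\rho)\equiv w\rho$ for all $\rho$. This is
unambiguous, because $t^\circ\rho$ determines $\rho$ on $FV(t^\circ)$. The first two
invariants hold by construction. The term $w\rho$ is an upper bound of the non-empty
set $S(t^\circ\rho)\subseteq N(t^\circ\rho)$, which gives the third.
\end{itemize}
Property 3 follows from property 2 for terms in $\T[H]$. For the other terms,
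properties 3 and 4 hold because $I(t)$ is an upper bound of $S(t)$.
\end{proof}

For a substitution $\theta$, put $X\theta^I\equiv I(X\theta)$ if $X\theta$ is
terminating, and $X\theta^I\equiv X\theta$ otherwise. We have $I(X\da)\equiv X\da$, so
$\dom(\theta^I)\subseteq\dom(\theta)$.

\begin{lemma}\label{lm:subst}
Let $s\theta$ be terminating.
\begin{enumerate}
\item If $s$ is $H$-covered, then $s\theta^I\succeq I(s\theta)$.
\item If $s$ is $K$-covered, then $I(s\theta)\succeq s\theta^I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the bound variables of $s$ fresh for $\theta$; by (\ref{eq:inv}) they are then
fresh for $\theta^I$. We prove each claim, by induction on $q$, for all regarded
subterms $q$ of $s$ that do not lie in an argument of a free variable of $s$. For such
$q$, the term $q\theta$ is a subterm of $s\theta$ and hence terminating.
\begin{itemize}
\item If $q$ is an abstraction, use Lemma~\ref{lm:I}(1) and the induction hypothesis.
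\item If the top of $q$ is a free variable $X$ of $s$ and $q$ has basic type, then
$q\equiv X(\ol{x_n})$ with distinct bound variables $\ol{x_n}$. By (\ref{eq:body}),
$X\theta\equiv\lambda\ol{x_n}.q\theta$, which is terminating. Thus
$X\theta^I\equiv\lambda\ol{x_n}.I(q\theta)$, and $q\theta^I\equiv I(q\theta)$.
\item Otherwise $q\equiv a(\ol{q_n})$ and $q\theta\equiv a(\ol{q_n\theta})$. In claim 1,
$q\theta\in\T[H]$ by Lemma~\ref{lm:calls}(2), and
\[q\theta^I\equiv a(\ol{q_n\theta^I})\succeq a(\ol{I(q_n\theta)})\equiv I(q\theta).\]
In claim 2, $q\theta\in\T[K]$, and Lemma~\ref{lm:I}(3) gives
\[I(q\theta)\succeq a(\ol{I(q_n\theta)})\succeq a(\ol{q_n\theta^I})\equiv q\theta^I.\]
In both lines, arguments in $\pi(a)$ are compared by the induction hypothesis. The
other arguments may be exchanged because $\gsim$ respects $\pi$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lm:step}
For terminating $s$, every step $s\to_R t$ satisfies $I(s)\succeq I(t)$.
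\end{lemma}

\begin{proof}
We use induction on the size of $s$.
\begin{itemize}
\item If $s$ is an abstraction, use Lemma~\ref{lm:I}(1) and the induction hypothesis.
\item If $s$ has basic type and $s\notin\T[H]$, use Lemma~\ref{lm:I}(4).
\item If $s\in\T[H]$ and the step is in an argument, then $t\in\T[H]$ by
Lemma~\ref{lm:calls}(1). Use Lemma~\ref{lm:I}(2) and the induction hypothesis.
\item If $s\in\T[H]$ and the step is at the root, then $s\equiv l\theta$ and
$t\equiv r\theta$ for some $l\to r\in R_H$, by Lemma~\ref{lm:calls}(3). Conditions (C2)
and (C1), Lemma~\ref{lm:subst} and $R_H\subseteq{\gsim}$ give
$I(l\theta)\succeq l\theta^I\succeq r\theta^I\succeq I(r\theta)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $u_0\to v_0,\ u_1\to v_1,\ldots$ be an infinite chain of pairs from $C$, with
substitutions $\theta_i$. All $u_i\theta_i$ and $v_i\theta_i$ are terminating. Each
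$v_i$ is $H$-covered and each $u_i$ is $K$-covered. Lemmas~\ref{lm:subst}
and~\ref{lm:step} therefore give
\[v_i\theta_i^I\succeq I(v_i\theta_i)\succeq I(u_{i+1}\theta_{i+1})
\succeq u_{i+1}\theta_{i+1}^I .\]
Also $u_i\theta_i^I>v_i\theta_i^I$ if $u_i>v_i$, and $u_i\theta_i^I\gsim v_i\theta_i^I$
otherwise. If $u_i>v_i$ held infinitely often, we would have a sequence of $\gsim$- and
$>$-steps with infinitely many $>$-steps. The compatibility condition of the reduction
pair absorbs the $\gsim$-steps between them, contradicting the well-foundedness of $>$.
\end{proof}

\section{Optimality and Modularity}

One may ask whether some other set of rules could do the work of $M$ and admit further
orderings. We show that this is not the case. For a basic type $\alpha$, consider the
following variant of Drosten's system \cite{D89}, in which all subterms have type
$\alpha$:
\[D_\alpha=\left\{\begin{array}{lll}
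\sym{f}(\sym{a},\sym{b},X)\to\sym{f}(X,X,X),\ &\sym{a}\to\sym{d},\ &\sym{g}\to\sym{a},\\
\sym{f}(X,Y,Z)\to\sym{d},&\sym{b}\to\sym{d},&\sym{g}\to\sym{b}
\end{array}\right\}.\]
It is locally confluent, since both sides of every critical pair reduce to $\sym{d}$.
Its component
\[C_D=\{\sym{f}^\sharp(\sym{a},\sym{b},X)\to\sym{f}^\sharp(X,X,X)\}\]
loops for $X=\sym{g}$. With the full filtering, $H=\emptyset$ and
$K=\{\sym{a},\sym{b}\}$ form a closed pair for $C_D$.

\begin{theorem}\label{th:optimal}
Let $S$ be an HRS that contains neither $\sym{f}^\sharp$ nor a symbol of $D_\alpha$.
Suppose that Corollary~\ref{co:main}(b), with $S$ in place of $M$, is true for the one
system $R=D_\alpha$. Then, for every reduction pair with $S\subseteq{\gsim}$, the
relation $\succeq$ is upward confluent at $\alpha$.
\end{theorem}

\begin{proof}
Let $Q=S\cup\{\sym{a}\to\sym{d},\ \sym{b}\to\sym{d}\}$. Put $s>_Q t$ if
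$s\to_Q^*\sym{f}^\sharp(\sym{a},\sym{b},w)$ and $t\equiv\sym{f}^\sharp(w,w,w)$ for some
$w$. The pair $(\to_Q^*,>_Q)$ meets every requirement on a reduction pair except perhaps
well-foundedness. It orients $S$ and the observable rules weakly, and $C_D$ strictly.
Since $C_D$ loops, the assumption on $S$ implies that $>_Q$ is not well-founded. Two
consecutive $>_Q$-steps give
$\sym{f}^\sharp(w,w,w)\to_Q^*\sym{f}^\sharp(\sym{a},\sym{b},w')$. As $\sym{f}^\sharp$
has no rules in $Q$, we get $w\to_Q^*\sym{a}$ and $w\to_Q^*\sym{b}$.

Now let $S\subseteq{\gsim}$, and let $s,t,u\in\T_\alpha$ satisfy $s\succeq u$ and
$t\succeq u$. In the two reductions from $w$, replace the constants
$\sym{a},\sym{b},\sym{d}$ by $s,t,u$, avoiding variable capture. These constants do not
occur in $S$, so $S$-steps remain $S$-steps. The other steps now replace $s$ or $t$ by
$u$. All steps are thus in $\succeq$, and the image of $w$ is an upper bound of $s$
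and $t$.
\end{proof}

So every sound replacement for $M$ enforces the condition that Theorem~\ref{th:main}
assumes. The two other new hypotheses of that theorem cannot be omitted either.

\begin{example}
Let $\gsim$ be $\equiv$, and let $>$ consist of the instances of the pair in $C_D$. No
two $>$-steps compose, so this is a reduction pair, and $\succeq$ is symmetric. For
$D_\alpha$ and the looping component $C_D$, every hypothesis of Theorem~\ref{th:main}
holds except $R_K\subseteq{\approx}$. Now keep only the first rule for $\sym{f}$ and the
two rules for $\sym{g}$, which gives a form of Toyama's example \cite{T87}. The component
still loops, and with $H=K=\emptyset$ every hypothesis holds except coherence.
\end{example}

For first-order subsystems, the criterion with $M$ is exact. An \emph{extension} of $R_0$
is an HRS $R\supseteq R_0$, possibly higher-order, in which no rule outside $R_0$ defines
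a symbol that occurs in $R_0$.

\begin{theorem}\label{th:exact}
Let $R_0$ be a finite, locally confluent, first-order HRS in which no $\sym{m}_\alpha$
occurs. The following are equivalent.
\begin{enumerate}
\item $R_0\cup M$ is terminating.
\item Some reduction pair satisfies $R_0\cup M\subseteq{\gsim}$ and
$SDP(R_0)\subseteq{>}$.
\item No finitely branching, locally confluent extension of $R_0$ has an infinite chain
of pairs from $SDP(R_0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1\Rightarrow2)$ Let $\gsim$ be $\to_{R_0\cup M}^*$. Put $s>t$ if $s\gsim u\theta$ and
$t\equiv v\theta$ for some $u\to v\in SDP(R_0)$ and some $\theta$. Only the
well-foundedness of $>$ needs proof. Between two pair steps, all rewriting takes place in
the arguments of a marked symbol. Once the marks at the roots are removed, a pair step
becomes an $R_0$-step followed by the passage to a subterm, because $R_0$ is first-order.
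An infinite $>$-sequence would thus give an infinite sequence in
${\to_{R_0\cup M}}\cup{\rhd}$, contrary to 1.

$(2\Rightarrow3)$ Let $R$ be such an extension. Take $C=SDP(R_0)$, the full filtering and
$H=K=\D_{R_0}$. Then $R_H=R_K=R_0$. Each symbol of $R_0$ is in $H$ or is not defined in
$R$, so $(H,K)$ is closed. By Lemma~\ref{lm:malcev} and
Proposition~\ref{pr:coherent}(1), Theorem~\ref{th:main} applies.

$(3\Rightarrow1)$ The rules of $M$ overlap only in $\sym{m}(X,X,X)$, where both give $X$.
So $R_0\cup M$ is a finitely branching, locally confluent extension of $R_0$. It is PFP,
and $M$ contributes no static dependency pair. Apply Proposition~\ref{pr:sdp}.
\end{proof}

\begin{corollary}\label{co:modular}
Let $R_1$ and $R_2$ be finite, locally confluent, first-order HRSs without the symbols
$\sym{m}_\alpha$, such that no defined symbol of one occurs in the other. If $R_1\cup M$
and $R_2\cup M$ are terminating, then $R_1\cup R_2\cup M$ is terminating and confluent.
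\end{corollary}

\begin{proof}
There are no critical pairs between the three parts. So the union is a finitely
branching, locally confluent extension of both $R_1$ and $R_2$. Its static dependency
pairs are those of $R_1$ and $R_2$. These two sets have disjoint marked symbols, so a
chain stays within one of them, and it is finite by Theorem~\ref{th:exact}.
Proposition~\ref{pr:sdp} and Newman's lemma complete the proof.
\end{proof}

For first-order rules, termination on all terms is the same as termination on first-order
terms \cite{BG91}. Condition 1 of Theorem~\ref{th:exact} can therefore be passed to a
first-order prover, as in \cite{FK11}. For a one-sorted, terminating and confluent $R_0$,
the condition holds in three classical situations:
\begin{itemize}
\item $R_0\cup C_e$ terminates, with $\sym{c}$ new. Indeed, replacing $\sym{m}(x,y,z)$ by
$\sym{c}(x,\sym{c}(y,z))$ turns each step of $R_0\cup M$ into at least one step of
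$R_0\cup C_e$.
\item $R_0$ is an overlay system. So is $M$, and termination is preserved by disjoint
unions of locally confluent overlay systems \cite{G95}.
\item $R_0$ is non-duplicating. So is $M$, and termination is preserved by disjoint unions
of non-duplicating systems \cite{R87}.
\end{itemize}
For finite confluent systems, Corollary~\ref{co:modular} thus places these three modular
classes inside a single one. Modular properties obtained by adjoining a fixed system were
studied in general by Marchiori \cite{M97}.

\section{Conclusion}

For HRSs with pattern left-hand sides, we have weakened the hypothesis
$C_e\subseteq{\gsim}$ of the usable rules theorem \cite{SKB11} to upward confluence,
coherence, and the validity of the observable rules up to $\approx$. In finitely
branching, locally confluent systems, the Mal'cev rules secure the first condition and the
second is automatic. This makes usable rules available to orderings that keep exact
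information, even when the pairs are duplicating and overlap with the rules. No other fixed
set of rules leads to a weaker condition on the ordering.

Some restrictions remain. The setting of \cite{SKB11} also admits left-hand sides that are
not patterns; like \cite{FK19}, we do not treat them. Condition (C1) still excludes a free
variable applied to arbitrary terms in a right-hand side, unless the occurrence is filtered
away or the variable is fixed by a call. Remark~\ref{rm:printed} shows that this condition
cannot simply be deleted. Finally, Proposition~\ref{pr:coherent} gives only a few syntactic
tests for the coherence of non-confluent systems, and we have not implemented the method.

\begin{thebibliography}{99}
\small
\bibitem{AG00} T.~Arts and J.~Giesl. Termination of term rewriting using dependency pairs.
\emph{Theoretical Computer Science} 236, 2000.
\bibitem{BG91} V.~Breazu-Tannen and J.~Gallier. Polymorphic rewriting conserves algebraic
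strong normalization. \emph{Theoretical Computer Science} 83, 1991.
\bibitem{D89} K.~Drosten. \emph{Termersetzungssysteme}. Informatik-Fachberichte 210,
Springer, 1989.
\bibitem{FK11} C.~Fuhs and C.~Kop. Harnessing first order termination provers using higher
order dependency pairs. In \emph{FroCoS 2011}, LNCS 6989, pp.~147--162.
\bibitem{FK19} C.~Fuhs and C.~Kop. A static higher-order dependency pair framework. In
\emph{ESOP 2019}. Extended version: arXiv:1902.06733.
\bibitem{GTS05} J.~Giesl, R.~Thiemann and P.~Schneider-Kamp. The dependency pair framework:
combining techniques for automated termination proofs. In \emph{LPAR 2004}, LNCS 3452.
\bibitem{GTSF06} J.~Giesl, R.~Thiemann, P.~Schneider-Kamp and S.~Falke. Mechanizing and
improving dependency pairs. \emph{Journal of Automated Reasoning} 37, 2006.
\bibitem{G94} B.~Gramlich. Generalized sufficient conditions for modular termination of
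rewriting. \emph{Applicable Algebra in Engineering, Communication and Computing} 5, 1994.
\bibitem{G95} B.~Gramlich. Abstract relations between restricted termination and confluence
properties of rewrite systems. \emph{Fundamenta Informaticae} 24, 1995.
\bibitem{HM07} N.~Hirokawa and A.~Middeldorp. Tyrolean termination tool: techniques and
features. \emph{Information and Computation} 205, 2007.
\bibitem{K22} C.~Kop. Cutting a proof into bite-sized chunks: incrementally proving
termination in higher-order term rewriting. In \emph{FSCD 2022}, LIPIcs 228, pp.~1:1--1:17.
\bibitem{KR12} C.~Kop and F.~van Raamsdonk. Dynamic dependency pairs for algebraic
functional systems. \emph{Logical Methods in Computer Science} 8(2:10), 2012.
\bibitem{KISB09} K.~Kusakari, Y.~Isogai, M.~Sakai and F.~Blanqui. Static dependency pair
method based on strong computability for higher-order rewrite systems. \emph{IEICE
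Transactions on Information and Systems} E92-D, 2009.
\bibitem{M54} A.~I.~Mal'cev. On the general theory of algebraic systems.
\emph{Matematicheskii Sbornik} 35(77), 1954.
\bibitem{M97} M.~Marchiori. The theory of vaccines. In \emph{ICALP 1997}, LNCS 1256.
\bibitem{MN98} R.~Mayr and T.~Nipkow. Higher-order rewrite systems and their confluence.
\emph{Theoretical Computer Science} 192, 1998.
\bibitem{N91} T.~Nipkow. Higher-order critical pairs. In \emph{LICS 1991}.
\bibitem{O94} E.~Ohlebusch. On the modularity of termination of term rewriting systems.
\emph{Theoretical Computer Science} 136, 1994.
\bibitem{P96} J.~van de Pol. \emph{Termination of Higher-order Rewrite Systems}. PhD thesis,
Utrecht University, 1996.
\bibitem{R87} M.~Rusinowitch. On termination of the direct sum of term-rewriting systems.
\emph{Information Processing Letters} 26, 1987.
\bibitem{SKB11} S.~Suzuki, K.~Kusakari and F.~Blanqui. Argument filterings and usable rules
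in higher-order rewrite systems. \emph{IPSJ Transactions on Programming} 4(2), 2011.
arXiv:1109.4357.
\bibitem{T87} Y.~Toyama. Counterexamples to termination for the direct sum of term rewriting
systems. \emph{Information Processing Letters} 25, 1987.
\bibitem{U04} X.~Urbain. Modular \& incremental automated termination proofs. \emph{Journal
of Automated Reasoning} 32, 2004.
\bibitem{Z95} H.~Zantema. Termination of term rewriting by semantic labelling.
\emph{Fundamenta Informaticae} 24, 1995.
\end{thebibliography}

\end{document}
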